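# Exponential Gains from Adaptive Sensing in Robust Online Subspace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a $d$-dimensional subspace of $\mathbb R^n$ from a stream containing outliers, when each vector is seen once through $m$ linear measurements. We show that two adaptive measurements per vector suffice. A rank-one update converges globally at a linear rate for any inlier and outlier distributions in general position, provided the inlier fraction exceeds $d/n$. This is the Hardt–Moitra threshold for fully observed data. We then show that adaptivity is essential. For $m\le d$ and any fixed small fraction of outliers, the optimal sample size for accuracy $\varepsilon$ with $R$ rounds of adaptivity grows as $\varepsilon^{-(d-m+1)/R}$, up to a logarithm. If the measurement vectors come from a finite dictionary, the error decays at best polylogarithmically in the sample size. Consequently, there are problems that our scheme solves with $O(n^3\log n)$ vectors and for which every non-adaptive scheme needs $e^{\Omega(n\log n)}$.

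## I. INTRODUCTION

Array processing and network monitoring both require learning a low-dimensional subspace from a stream of vectors. The hardware often records only a few linear measurements of each vector. Some of the vectors may also be outliers that do not lie in the subspace.

Ongie, Hong, Zhang and Balzano [1] asked whether the subspace can be learned more efficiently by adapting the measurements to the current estimate. For clean data and $m>d$, they found that adaptivity helps the GROUSE algorithm [2], [3], chiefly when measurements are scarce. They left open adaptive entrywise sampling and sensing from a constrained set.

However, the largest benefit of adaptivity lies outside that setting. When $m\le d$, a generic measurement matrix maps the subspace onto $\mathbb R^m$. No residual remains with which to recognize an outlier, even if the subspace is known. We show that adaptive sensing still recovers the subspace at a linear rate, with $m=2$, and remains stable under noise and subspace changes. We also prove that nothing comparable is possible with little feedback or with a finite dictionary. For fixed dimensions, $2\le m\le d$, and a fixed small outlier fraction, our results are as follows.

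| Measurement design | Minimax error after $T$ vectors |
|---|---|
| Finite dictionary, unlimited feedback | at least $c(\log T)^{-6}$ |
| Unconstrained, $R$ rounds ($R=1$ is non-adaptive) | $T^{-R/(d-m+1)}$, up to logarithms |
| Unconstrained, feedback after every vector | at most $Ce^{-cT}$ |

### A. Related Work

Azizyan, Krishnamurthy and Singh [4] estimate covariance matrices from very few random projections per vector, and Gonen et al. [5] study active entrywise sampling. The closest result on adaptivity is that of Saad-Falcon, Ancelin and Romberg [6]. They estimate the leading eigenvector of a Gaussian distribution from two adaptive measurements per vector, and they prove a gain of order $n$ over non-adaptive designs. These methods target the covariance, so a fixed fraction of outliers can bias them. Kacham and Woodruff [7] give round lower bounds for sensing a single noisy matrix.

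For fully observed data, Hardt and Moitra [8] recover the subspace above inlier fraction $d/n$ and give evidence of computational hardness below it. Zhang [9] shows that Tyler's estimator [10] reaches this threshold, and Lerman and Zhang [11] treat the boundary. Sketching methods for outlying columns [12], [13] use sketches with more than $d$ rows. Robust trackers such as [14], [15] address sparse entrywise corruption. We know of no earlier result that reaches the threshold $d/n$ with $m\le d$, or that gives an exponential separation between adaptive and non-adaptive subspace estimation.

Several of our tools have precedents. The algorithm is a compressive, stochastic relative of Tyler's iteration, and its analysis uses Zhang's idea of normalizing inliers and outliers separately [9]. Identity (2) is a normalized version of a calculation in [4]. Hiding a parameter with moment-matched outliers is familiar from statistical query lower bounds [16], [17]. We use that idea at several scales to obtain bounds that hold regardless of computation.

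## II. PROBLEM FORMULATION

Let $S\subset\mathbb R^n$ have dimension $d$, where $1\le d<n$, and let $P_S$ be its orthogonal projector. Nonzero vectors $x_0,x_1,\dots$ arrive in sequence. We call $x_t$ an *inlier* if $x_t\in S$ and an *outlier* otherwise. We observe only
$$y_t=A_tx_t,\qquad A_t\in\mathbb R^{m\times n}.$$
The matrix $A_t$ may depend on past observations and fresh randomness. Rescaling it loses no information, so the energy constraint of [1] can always be met.

Let $\mathcal F_t$ be the history before time $t$. The vector $x_t$ may depend on $\mathcal F_t$, but not on the fresh randomness in $A_t$.

An *$R$-round scheme* divides the stream into $R$ consecutive batches. It chooses the length and all the matrices of a batch before that batch begins.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and TV is total variation distance.

## III. ADAPTIVE WHITENING

### A. Proposed adaptive measurement design

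We maintain a positive definite matrix $Q_t=W_t^TW_t$ and measure a random projection of the whitened vector $W_tx_t$. The update shrinks $Q_t$ along the direction just observed.

> **Algorithm 1.** Fix $\eta\in(0,1)$ and set $Q_0=W_0=I$. For $t=0,\dots,T-1$:
>
> 1. Draw $O_t\in\mathbb R^{m\times n}$ uniformly among matrices with orthonormal rows.
> 2. Observe $y_t=A_tx_t$ with $A_t=O_tW_t$. Put $v_t=O_t^Ty_t/\|y_t\|$.
> 3. Set
> $$Q_{t+1}=W_t^T(I-\eta v_tv_t^T)W_t.\tag{1}$$
>
> Output the span $\hat S_T$ of the eigenvectors for the $d$ smallest eigenvalues of $Q_T$.

One can take $W_{t+1}=(I-(1-\sqrt{1-\eta})v_tv_t^T)W_t$, so a step costs $O(mn^2)$ operations. The measurement vectors are driven toward $S^\perp$, whereas the design of [1] favors $S$.

### B. Why two measurements are enough

Define
$$a=\frac{m-1}{n-1},\qquad b=\frac{n-m}{n(n-1)},\qquad u_t=\frac{W_tx_t}{\|W_tx_t\|}.$$
Then
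$$\mathbb E[v_tv_t^T\mid\mathcal F_t,x_t]=a\,u_tu_t^T+bI.\tag{2}$$
Indeed, $v_t=Pu_t/\|Pu_t\|$ for a uniformly random rank-$m$ projector $P$. The expectation is invariant under orthogonal maps fixing $u_t$, so it has the stated form. Its trace is $1$, and its quadratic form at $u_t$ is $\mathbb E\|Pu_t\|^2=m/n$. These two equations determine $a$ and $b$.

Thus $m\ge2$ measurements give an unbiased estimate of $u_tu_t^T$, although neither $x_t$ nor its whitened length is observed.

## IV. MAIN RESULTS

Our assumptions concern only directions. They require neither independence nor moment bounds on $\|x_t\|$.

**Assumption 1.** There is a basis matrix $U\in\mathbb R^{n\times d}$ of $S$ such that, writing inliers as $x_t=Uw_t$,
$$\mathbb E\Big[\mathbf 1_{\{x_t\in S\}}\frac{w_tw_t^T}{\|w_t\|^2}\,\Big|\,\mathcal F_t\Big]\succeq\lambda I.$$

**Assumption 2.** There is a basis matrix $V\in\mathbb R^{n\times(n-d)}$ of $S^\perp$ such that, writing $z_t=V^Tx_t$,
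$$\mathbb E\Big[\mathbf 1_{\{x_t\notin S\}}\frac{z_tz_t^T}{\|z_t\|^2}\,\Big|\,\mathcal F_t\Big]\preceq\beta I.$$

The bases are unknown and need not be orthonormal. Scale each to have smallest singular value $1$, and put
$$\kappa=\|U\|\|V\|,\qquad\gamma=\lambda-\beta.$$
Taking traces shows that $\lambda\le1/d$.

**Definition 1.** The *error* of a subspace $\hat S$ is $\operatorname{err}(\hat S)=\|(I-P_{\hat S})P_S\|$.

When $\dim\hat S=d$, this equals $\|P_{\hat S}-P_S\|$, the sine of the largest principal angle. The determinant similarity used in [1] is then at least $1-d\operatorname{err}(\hat S)^2$.

### A. Global convergence

Put $p=a\lambda+b$, $q=a\beta+b$ and $\eta'=\eta/(1-\eta)$. Our first result bounds the expected change, over one iteration, in
$$G_t=U^TQ_tU,\qquad H_t=V^TQ_t^{-1}V.$$

**Lemma 1.** *Assumptions 1 and 2 imply, respectively,*
$$\mathbb E[\operatorname{tr}G_{t+1}\mid\mathcal F_t]\le(1-\eta p)\operatorname{tr}G_t,\qquad
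\mathbb E[\operatorname{tr}H_{t+1}\mid\mathcal F_t]\le(1+\eta'q)\operatorname{tr}H_t.$$

Both inequalities hold at every positive definite $Q_t$, so no initialization phase is needed.

**Theorem 1.** *Let $2\le m<n$ and $\lambda>\beta\ge0$. Run Algorithm 1 with $\eta=1-\sqrt{q/p}$, and put*
$$r=(\sqrt p-\sqrt q)^2\ \ge\ \frac{(m-1)^2\gamma^2}{4n\,(1+(m-1)\lambda)}.\tag{3}$$

*(a) Under Assumptions 1 and 2, for every $T$,*
$$\mathbb E\operatorname{err}(\hat S_T)\le\tfrac12 n\kappa\,e^{-rT/2}.$$

*(b) Suppose only Assumption 1 holds, so that the outliers are arbitrary. Let $d'=\lfloor1/\lambda\rfloor<n$, set $\beta=1/(d'+1)$, and output $d'$ eigenvectors in place of $d$. Then $\mathbb E\operatorname{err}(\hat S_T)\le n\|U\|e^{-rT/2}$.*

For i.i.d. data, the assumptions follow from conditions on the masses of subspaces.

**Proposition 1.** *Let the $x_t$ be i.i.d. with law $\mu$, and let $\alpha=\mu(S)$. Suppose that*
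$$\mu(L)\le\frac\alpha d\dim L\quad(L\subseteq S),\qquad \mu(L)\le\alpha+\beta_*(\dim L-d)\quad(L\supseteq S)$$
*for all subspaces $L$ as indicated. Then Assumptions 1 and 2 hold for every $\lambda<\alpha/d$ and $\beta>\beta_*$.*

Say that $\mu$ is in *general position* if the inliers give no mass to proper subspaces of $S$, and the outliers give no mass to proper subspaces containing $S$. Then $\beta_*=(1-\alpha)/(n-d)$, which is less than $\alpha/d$ exactly when $\alpha>d/n$. Above this threshold, **two measurements per vector** give expected error $\varepsilon$ after
$$T=O\!\left(\frac{nd^2}{(\alpha-d/n)^2}\log\frac{n\kappa}{\varepsilon}\right)$$
vectors. The shapes of the two distributions enter only through $\log\kappa$.

For clean isotropic Gaussian data and $m=d+1$, Theorem 1 gives $T=O(n\log(n/\varepsilon))$. The bound stated in [1] for that case is $O(nd^2\log n+nd\log(1/\varepsilon))$.

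A damped update handles noise and subspace changes. Suppose the sensor measures $x_t+e_t$, where $\|e_t\|\le\sigma\|x_t\|$ and $0<\sigma\le\gamma/8$. The noise is arbitrary, except that it does not depend on $O_t$. Compute $p,q,\eta,r$ from $\lambda-\gamma/4$ and $\beta+\gamma/4$, and let $\xi=8\sigma/\gamma$. After each update (1), apply
$$Q\leftarrow\big[(e^{(p-q)/2}Q+\xi I)^{-1}+\xi I\big]^{-1}\tag{4}$$
and refactor $Q=W^TW$.

**Theorem 2.** *If Assumptions 1 and 2 hold for $S$ during the last $T$ steps, then, regardless of the earlier stream, the output of the damped algorithm satisfies*
$$\mathbb E\operatorname{err}(\hat S)\le n\kappa\left(\xi^{-1}e^{-rT/2}+\frac{16\sigma}{\gamma r}\right).$$

### B. The necessity of adaptivity

For $0<\delta\le1/4$, let $\mathcal C(\delta)$ consist of the i.i.d. streams with the following two properties.

- The law is $(1-\delta)\mathcal N(0,\Gamma)+\delta\nu$ for some probability measure $\nu$, where $\Gamma$ has range $S$ and nonzero eigenvalues in $[1,2]$.
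- Assumptions 1 and 2 hold with $\lambda=(1-\delta)/d$, $\beta=\delta/(n-d)$ and $\kappa\le2$.

If $n\ge2d$, then $\gamma\ge1/(2d)$. Algorithm 1 with $m=2$ therefore needs only $O(nd^2\log(n/\varepsilon))$ vectors on this class.

In the rest of this subsection, outputs have dimension $d$. Let $T_R(\varepsilon)$ be the least $T\ge1$ for which some $R$-round scheme, using at most $T$ vectors, achieves error at most $\varepsilon$ with probability at least $3/4$ throughout $\mathcal C(\delta)$.

**Theorem 3.** *Let $1\le m\le d$, $\ell=d-m+1$ and $0<\varepsilon<1/2$. There are an absolute constant $c>0$ and a constant $C_{n,R}$ such that*
$$\left(\frac{c\,\delta^2}{R^2n^{19}}\right)^{\ell}\varepsilon^{-\ell/R}\ \le\ T_R(\varepsilon)\ \le\ C_{n,R}\,\varepsilon^{-\ell/R}\log(1/\varepsilon).$$

The next result concerns constrained adaptive sensing [18]. Entrywise sampling is a special case with $K=n$.

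**Theorem 4.** *Let $m$ and $\ell$ be as above. Suppose every measurement vector must belong to a fixed set of $K$ vectors. For every scheme using $T$ vectors, with unlimited adaptivity, there is a stream in $\mathcal C(\delta)$ on which, with probability greater than $1/4$,*
$$\operatorname{err}(\hat S)>\frac{c\,\delta^2K^{-m/\ell}}{n^{13}(n+\log T)^6}.$$

For example, take $n=2d$, $\delta=0.01$ and $\varepsilon=n^{-21}$. Algorithm 1 uses $O(n^3\log n)$ vectors with two measurements each. Every non-adaptive scheme needs $e^{\Omega(n\log n)}$ vectors, even with $\lfloor d/2\rfloor$ measurements each. So does every adaptive entrywise scheme.

Theorem 3 also shows that using fewer than $2^\ell$ vectors requires $R\log(nR/\delta)\ge c\log(1/\varepsilon)$. The following result nearly matches this, since $\lambda/\gamma\le3/2$ on $\mathcal C(\delta)$ when $n\ge2d$.

**Proposition 2.** *For i.i.d. data under the hypotheses of Theorem 1(a), error $\varepsilon\in(0,1)$ is attainable with probability at least $3/4$ in $R=\lceil(4\lambda/\gamma)\log(\kappa/\varepsilon)\rceil$ rounds of $\lceil64R/(a\gamma)^2\rceil$ vectors each.*

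Finally, the conditions of Theorem 1 are sharp.

**Proposition 3.** *No scheme has a guarantee of the form in Theorem 1, with error tending to zero uniformly over the streams satisfying its assumptions, if (i) $\lambda=\beta$ is allowed, (ii) the output dimension in part (b) is reduced, or (iii) $m=1$.*

## V. PROOFS

### A. Convergence

**Proof of Lemma 1.** Drop time subscripts and condition on $\mathcal F_t$. By (1) and (2), the expected decrease in $\operatorname{tr}G$ is
$$\eta\,\mathbb E\|U^TW^Tv\|^2=\eta\big(a\,\mathbb E\|U^TW^Tu\|^2+b\operatorname{tr}G\big).$$
For an inlier $x=Uw$, Cauchy–Schwarz gives
$$\|U^TW^Tu\|^2=\frac{w^TG^2w}{w^TGw}\ge\frac{w^TGw}{\|w\|^2}.$$
Outliers contribute a nonnegative amount. Hence $\mathbb E\|U^TW^Tu\|^2\ge\lambda\operatorname{tr}G$, which proves the first inequality.

Next, $Q_{t+1}^{-1}=W^{-1}(I+\eta'vv^T)W^{-T}$. The expected increase in $\operatorname{tr}H$ is therefore
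$$\eta'\Big(a\,\mathbb E\frac{\|z\|^2}{\|Wx\|^2}+b\operatorname{tr}H\Big).$$
Inliers have $z=0$. For outliers, Cauchy–Schwarz applied to $\|z\|^2=(W^{-T}Vz)^TWx$ gives
$$\frac{\|z\|^2}{\|Wx\|^2}\le\frac{z^THz}{\|z\|^2}.\tag{5}$$
By Assumption 2, the expectation is at most $\beta\operatorname{tr}H$. ∎

**Proof of Theorem 1.** The inequality in (3) follows from $r\ge(p-q)^2/(4p)$ and $p\le(1+(m-1)\lambda)/(n-1)$. Our choice of $\eta$ gives
$$\eta p=p-\sqrt{pq},\qquad\eta'q=\sqrt{pq}-q,\qquad\eta p-\eta'q=r.\tag{6}$$

(a) Let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $Q_T$. For a unit vector $s\in S$,
$$\omega_{d+1}\|(I-P_{\hat S_T})s\|^2\le s^TQ_Ts\le\|G_T\|.$$
The span of the first $d+1$ eigenvectors contains a unit vector $s'\in S^\perp$. Thus $\omega_{d+1}^{-1}\le s'^TQ_T^{-1}s'\le\|H_T\|$, and
$$\operatorname{err}(\hat S_T)^2\le\|G_T\|\|H_T\|.\tag{7}$$
Cauchy–Schwarz, Lemma 1 and (6) now give
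$$\mathbb E\operatorname{err}(\hat S_T)\le\sqrt{\mathbb E\operatorname{tr}G_T\cdot\mathbb E\operatorname{tr}H_T}\le\sqrt{d(n-d)}\,\kappa e^{-rT/2}.$$

(b) Put $j=d'+1$, and let $\Phi_t$ be the sum of the principal $j\times j$ minors of $Q_t^{-1}$. Each minor is $\det(B^TB)$, where $B$ consists of $j$ columns of $W_t^{-T}$. An update multiplies it by $1+\eta'\|Pv_t\|^2$, where $P$ projects onto the range of $B$. By (2), the conditional mean of $\|Pv_t\|^2$ is at most $a+jb=jq$. Hence $\mathbb E\Phi_T\le n^je^{j\eta'qT}$.

Now $\Phi_T$ is the $j$th elementary symmetric polynomial of the $\omega_i^{-1}$, so $\Phi_T\ge\omega_j^{-j}$. Jensen's inequality gives $\mathbb E\omega_j^{-1}\le ne^{\eta'qT}$. As in (a), $\operatorname{err}(\hat S_T)^2\le\omega_j^{-1}\operatorname{tr}G_T$, and Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 2.** Write $\tilde Q=e^{(p-q)/2}Q$ in (4), and call the result of (4) $Q^+$. Then
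$$Q^+\preceq\tilde Q+\xi I,\qquad(Q^+)^{-1}\preceq\tilde Q^{-1}+\xi I,$$
and both $Q^+$ and its inverse have norm at most $2/\xi$.

Thus $W_t$ always has condition number at most $2/\xi$. The noise changes $u_tu_t^T$ by at most $\|W_te_t\|/\|W_tx_t\|\le\gamma/4$ in operator norm. The proof of Lemma 1 therefore applies to update (1) with $\lambda-\gamma/4$ and $\beta+\gamma/4$. Using (6), we get
$$\mathbb E[\operatorname{tr}G_{t+1}\mid\mathcal F_t]\le e^{-r/2}\operatorname{tr}G_t+\xi\|U\|_F^2,$$
and the same inequality for $H$ and $V$.

Since $r\le1$, we have $1-e^{-r/2}\ge r/4$. After $T$ steps, the two expected traces are at most $2\xi^{-1}e^{-rT/2}+4\xi/r$ times $\|U\|_F^2$ and $\|V\|_F^2$, respectively. Apply (7) and $\|U\|_F\|V\|_F\le n\kappa/2$. ∎

**Proof of Proposition 1.** We use the existence theorem for Tyler's functional [19], [20, Sec. 4.2]. It states that if a probability measure $\nu$ on $\mathbb R^j\setminus\{0\}$ satisfies $\nu(L)<\dim L/j$ for every nonzero proper subspace $L$, then some invertible $B$ satisfies
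$$\int\frac{Bzz^TB^T}{\|Bz\|^2}\,d\nu(z)=I/j.$$

Suppose instead that $\nu$ is a finite measure with $\nu(L)\le c\dim L$ for all $L$, and let $c'>c$. Add a multiple of the uniform measure on the sphere to bring the total mass to $c'j$. The theorem applies after normalization. It yields a $B$ for which the integral against $\nu$ is $\preceq c'I$.

Apply this to the outliers projected onto $S^\perp$, with $c=\beta_*$, to obtain Assumption 2. Apply it to the inliers with $c=\alpha/d$. The resulting matrix has trace $\alpha$, so its least eigenvalue is at least $\alpha-(d-1)c'$. Taking $c'$ close to $\alpha/d$ gives Assumption 1. ∎

**Proof of Proposition 2.** Hold $W$ fixed during a round of $B$ vectors, and let $\hat M=(B^{-1}\sum_tv_tv_t^T-bI)/a$. By (2),
$$\mathbb E\|\hat M-\mathbb Euu^T\|_F^2\le\frac1{a^2B}.$$
So with probability at least $3/4$, we have $\|\hat M-\mathbb Euu^T\|<\gamma/4$ in all rounds. Update by $Q_+^{-1}=W^{-1}(\hat M+\gamma I/4)W^{-T}$. On this event $Q_+$ is positive definite, and
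$$\mathbb E\frac{xx^T}{x^TQx}\preceq Q_+^{-1}\preceq\mathbb E\frac{xx^T}{x^TQx}+\frac\gamma2Q^{-1}.$$
The left side dominates $\lambda UU^T/\|G\|$, so $\|G_+\|\le\|G\|/\lambda$. The right side and (5) give $\|H_+\|\le(\beta+\gamma/2)\|H\|$. Thus $\|G\|\|H\|$ starts at $\kappa^2$ and contracts by a factor $1-\gamma/(2\lambda)$ in each round. Apply (7). ∎

### B. Tools for the lower bounds

The subspace will be encoded by $R+1$ matrix "digits" of decreasing size. Outliers will conceal the finer digits, so that each round reveals at most one more digit.

We repeatedly compare a real experiment with an ideal one, in which the same scheme receives responses from different laws. Coupling the responses optimally until they first differ gives
$$\mathbb P(\text{the transcripts differ})\le\sum_t\mathbb E_{\rm ideal}[\mathrm{TV}_t].\tag{8}$$
Here $\mathrm{TV}_t$ is the distance between the two laws of $y_t$, given the hidden parameters and the past.

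We may assume that each measurement matrix has rank $m$, by enlarging its row space according to a fixed rule. Write it as $A=[A^{(1)}\ A^{(2)}]$, where $A^{(1)}$ has $d$ columns. For $M\in\mathbb R^{m\times d}$ of rank $m$, define
$$\Lambda(M)=\|(MM^T)^{-1/2}A^{(2)}\|.$$
This is unchanged when $M$ and $A$ are multiplied on the left by the same invertible matrix.

Fix an odd integer $k\ge d+2$, and put
$$N=d(n-d),\qquad\theta=\frac{\delta}{RN},\qquad s_0=\frac{\theta}{Nk^3},\qquad\tau=\frac{s_0}{\sqrt{2N}}.$$

**Lemma 2.** *There are probability measures $\pi_s$, $|s|\le s_0$, on a common finite set, with*
$$\pi_s(\{0\})\ge1-\theta,\qquad\pi_s\le(1+1/N)\pi_0.$$
*If $C\sim\pi_s$, then $|s+C|\le1$, and the first $k-1$ moments of $s+C$ do not depend on $s$.*

*Proof.* Let $c_1,\dots,c_k$ be the zeros of the Chebyshev polynomial $\mathsf T_k$. They include $0$ and satisfy $|c_i|\le\cos(\pi/2k)\le1-k^{-2}$. Their Lagrange polynomials are
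$$\psi_i(x)=\frac1k\Big(1+2\sum_{j=1}^{k-1}\mathsf T_j(c_i)\mathsf T_j(x)\Big).$$
On $[-1,1]$ we have $|\mathsf T_j'|\le j^2$, and hence $|\psi_i'|\le k^2$.

Let $\pi_0$ put mass $\theta/k$ at each node and additional mass $1-\theta$ at $0$. Define
$$\pi_s(c_i)=\sum_l\pi_0(c_l)\psi_i(c_l-s).$$
These numbers sum to one, and
$$|\pi_s(c_i)-\pi_0(c_i)|\le k^2s_0=\frac\theta{Nk}\le\frac{\pi_0(c_i)}N.$$
This proves nonnegativity and both displayed inequalities in the lemma. Also $|s+c_i|\le1$, since $s_0\le k^{-2}$. Finally, for a polynomial $f$ of degree less than $k$, interpolation gives $\sum_i\pi_s(c_i)f(s+c_i)=\sum_l\pi_0(c_l)f(c_l)$. ∎

**Lemma 3.** *Let $\Delta,\Delta'$ be random $(n-d)\times d$ matrices of norm at most $h$, with the same joint moments of degree less than $k$. Let $w\sim\mathcal N(0,I_d)$ be independent of them. Then*
$$\mathrm{TV}\big((M+A^{(2)}\Delta)w,\ (M+A^{(2)}\Delta')w\big)\le\min\{1,(20\Lambda(M)h)^k\}.$$

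*Proof.* Write $\Lambda=\Lambda(M)$. We may assume $MM^T=I$ and $0<20\Lambda h<1$. For complex $|\zeta|\le1/(10\Lambda h)$, let
$$\Omega(\zeta)=(M+\zeta A^{(2)}\Delta)(M+\zeta A^{(2)}\Delta)^T.$$
Then $\|\Omega(\zeta)-I\|\le0.21$ and $\|\Omega(\zeta)^{-1}-I\|\le0.27$. So the $\mathcal N(0,\Omega(\zeta))$ density at $y$ extends analytically to this disc, with modulus at most
$$F(y)=(2\pi\cdot0.79)^{-m/2}e^{-0.73\|y\|^2/2},\qquad\int F\le2^{m/2}.$$
Its $j$th Taylor coefficient is a polynomial of degree $j$ in $\Delta$. By Cauchy's estimate, that coefficient has modulus at most $F(y)(10\Lambda h)^j$.

Evaluate at $\zeta=1$ and average over $\Delta$, then do the same for $\Delta'$. The terms with $j<k$ agree, so the two densities differ by at most $4F(y)(10\Lambda h)^k$. The total variation distance is at most $2^{1+m/2}(10\Lambda h)^k\le(20\Lambda h)^k$. ∎

**Lemma 4.** *Let $M=A^{(1)}+A^{(2)}(Y_0+\Xi)$, where $Y_0$ is fixed and $\Xi$ has i.i.d. $\mathcal N(0,\tau_0^2)$ entries. Then $M$ has rank $m$ almost surely, and for $s>0$,*
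$$\mathbb P\big(\Lambda(M)\ge1/(\tau_0s)\big)\le(m^{3/2}s)^\ell.$$

*Proof.* After left multiplication, the first $j$ rows of $A^{(2)}$ are orthonormal and the others vanish. The first $j$ rows of $M$ are then independent Gaussians with covariance $\tau_0^2I_d$. The remaining rows are fixed and linearly independent. Since $m\le d$, the rank claim follows.

Let $d_i$ be the distance from row $i$ of $M$ to the span of the other rows. Then
$$\Lambda(M)^2\le\sum_{i\le j}[(MM^T)^{-1}]_{ii}=\sum_{i\le j}d_i^{-2}.$$
Given the other rows, $d_i$ is the norm of a shifted Gaussian in dimension $\ell$, so $\mathbb P(d_i\le\tau_0u)\le u^\ell$. A union bound with $u=\sqrt m\,s$ completes the proof. ∎

### C. The hard family

Draw independent $(n-d)\times d$ matrices $D_0,\dots,D_R$. Each has i.i.d. $\mathcal N(0,\tau^2)$ entries, conditioned on $\|D_j\|_F\le s_0$. By Markov's inequality, the conditioning event has probability at least $1/2$. For $0<\rho\le1/2$, put
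$$X=\sum_{j=0}^R\rho^jD_j,\qquad S=\{(w,Xw):w\in\mathbb R^d\}.$$

The digits $D_j$ stay fixed throughout the stream. For each vector, draw fresh matrices $C_1,\dots,C_R$ with independent entries, where $(C_j)_{il}$ has law $\pi_{(D_j)_{il}}$. Set $C_0=0$, draw an independent $w\sim\mathcal N(0,I_d)$, and let
$$Y=\sum_{j=0}^R\rho^j(D_j+C_j),\qquad x=(w,Yw).$$
Call the law of $x$ given the digits $\mu_R$. Let $\mu_j$ be the law obtained by setting $D_{j+1},\dots,D_R$ to zero in this construction. It depends only on $D_0,\dots,D_j$.

*Membership in $\mathcal C(\delta)$.* Take $U=[I;X]$ and $V=[-X^T;I]$. Since $\|X\|\le2s_0\le1$, their singular values lie in $[1,\sqrt2]$. Each row of $Y-X$ is nonzero with probability at most $Rd\theta=\delta/(n-d)$. Thus $Y=X$ with probability at least $1-\delta$, independently of $w$. This gives the mixture form and Assumption 1.

The vector $z=V^Tx=(Y-X)w$ is supported on the nonzero rows of $Y-X$. So $zz^T/\|z\|^2$ is dominated by the coordinate projector onto those rows. Taking expectations gives Assumption 2.

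**Lemma 5.** *Fix $A$, $j<R$ and $D_0,\dots,D_{j-1}$. Write $A\mu$ for the law of $Ax$ when $x\sim\mu$. Averaging over the remaining digits,*
$$\mathbb E\,\mathrm{TV}(A\mu_R,A\mu_j)\le6\,(40n^3\rho/\tau)^\ell.$$

*Proof.* Condition on all the digits and on $C_0,\dots,C_j$, which have the same law in both constructions. Put
$$M=A^{(1)}+A^{(2)}\sum_{i\le j}\rho^i(D_i+C_i).$$
In both constructions, the rest of $Y$ has norm at most $h=2\sqrt N\rho^{j+1}$. By independence and Lemma 2, its moments of degree less than $k$ are the same in both. Lemma 3 and convexity bound the desired expectation by $\mathbb E\min\{1,(20\Lambda(M)h)^k\}$.

The law of $(D_j,C_j)$ is at most $2(1+1/N)^N\le6$ times a product law under which $D_j$ is an unconditioned Gaussian. Under that product law, Lemma 4 with $\tau_0=\tau\rho^j$ gives
$$\mathbb P(20\Lambda(M)h\ge u)\le(g/u)^\ell,\qquad g=40m^{3/2}\sqrt N\rho/\tau\le20n^3\rho/\tau.$$
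Finally,
$$\int_0^1ku^{k-1}(g/u)^\ell\,du=\frac{k}{k-\ell}\,g^\ell\le(2g)^\ell.\qquad∎$$

**Lemma 6.** *Suppose a $d$-dimensional estimate is independent of $D_R$, given the other digits. Then its error is at most $\rho^R\tau/20$ with probability at most $0.58$.*

*Proof.* Replacing $D_R$ by $-D_R$ preserves its law. Let $X'$ and $S'$ be the resulting matrix and subspace. The vector $(w,Xw)$ has norm at most $\sqrt2\|w\|$ and distance at least $\|(X-X')w\|/\sqrt2$ from $S'$. Hence
$$\|P_S-P_{S'}\|\ge\|X-X'\|/2=\rho^R\|D_R\|.$$
If $\|D_R\|>\tau/10$, an estimate can succeed for at most one of the two signs. Considering a single entry gives $\mathbb P(\|D_R\|\le\tau/10)\le2\cdot0.08$. The success probability is therefore at most $0.16+0.84/2$. ∎

### D. Lower bounds

**Proof of the lower bound in Theorem 3.** Take the odd $k\in\{d+2,d+3\}$. Since $N\le n^2/4$ and $k\le2n$, we have $\tau\ge\delta/(Rn^8)$. Put $\rho=(20\varepsilon/\tau)^{1/R}$. We claim that a successful scheme has
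$$T\ge\big(\tau/(1440n^3\rho)\big)^\ell.\tag{9}$$
This is trivial if $\rho>1/2$, so assume otherwise.

Number the rounds $0,\dots,R-1$. The real experiment draws every vector from $\mu_R$. The ideal experiment draws the vectors of round $j$ from $\mu_j$.

In the ideal experiment, the starting time, length and matrices of round $j$ are independent of $D_j,\dots,D_R$, given the earlier digits. By (8) and Lemma 5, the transcripts differ with probability at most $6T(40n^3\rho/\tau)^\ell$. The ideal experiment never uses $D_R$, so Lemma 6 applies to its output. Success in the real experiment therefore requires
$$0.75\le0.58+6T(40n^3\rho/\tau)^\ell,$$
which implies (9). Substituting $1/\rho\ge(\tau/20)\varepsilon^{-1/R}$ proves the bound with $c=1/28800$. ∎

**Proof of Theorem 4.** Use the hard family with $R=1$. Let $k$ be the least odd integer that is at least $\max\{d+2,\log_2(20T)\}$, and put
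$$s=\frac{K^{-m/\ell}}{40m^{3/2}},\qquad\rho=\frac{\tau s}{80\sqrt N}.$$
There are at most $K^m$ available matrices. By Lemma 4, except with probability $2K^m(m^{3/2}s)^\ell\le0.05$ over $D_0$, all of them satisfy
$$\Lambda(A^{(1)}+A^{(2)}D_0)\le1/(\tau s).$$
On this event, Lemma 3 with $h=2\sqrt N\rho$ gives $\mathrm{TV}(A\mu_1,A\mu_0)\le2^{-k}$ for every available $A$ and every $D_1$.

Let the ideal experiment draw all its vectors from $\mu_0$. By (8) and Lemma 6, the real error is at most $\rho\tau/20$ with probability at most
$$0.58+0.05+T2^{-k}<3/4.$$
Finally, $\rho\tau/20\ge\tau^2K^{-m/\ell}/(32000n^3)$, while $\tau\ge\delta/(n^5k^3)$ and $k=O(n+\log T)$. ∎

**Proof of Proposition 3.** (i) Let $x_t$ be uniform on the $n$ coordinate vectors. Every $d$-dimensional coordinate subspace satisfies both assumptions with $\lambda=\beta=1/n$, so $S$ is not identifiable.

(ii) Let $x_t$ be uniform on $d'=\lfloor1/\lambda\rfloor$ coordinate vectors. The span of any $d$ of them satisfies Assumption 1. The output must therefore approximately contain all $d'$ vectors, which requires dimension at least $d'$.

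(iii) Draw $S$ uniformly. Let $x=e^su$, where $u$ is uniform on the unit sphere of $S$ and $s$ is independently uniform on $[0,L]$. Then $\lambda=1/d$, $\beta=0$ and $\kappa=1$. For a unit measurement vector $f$, the response has an independent symmetric sign and log-magnitude $s+\log|f^Tu|$.

Let the ideal response be $\pm e^s$. In the ideal experiment $f$ is independent of $S$, so $\mathbb E\big|\log|f^Tu|\big|$ is a finite constant $c_n$. By (8), the transcripts differ with probability at most $Tc_n/L$. Letting $L\to\infty$ shows that, for every $T$, no scheme has a better worst-case guarantee than a guess independent of $S$. ∎

### E. The upper bound in Theorem 3

Repeat a matrix $A$ on $O(n+\log(1/\vartheta))$ vectors. For $f$ in its row space, let $\operatorname{med}(f)$ be the empirical median of $|f^Tx|$. Slabs have VC dimension $O(n)$. By the Vapnik–Chervonenkis inequality, with probability at least $1-\vartheta$ all empirical slab probabilities are within $1/10$ of their means.

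Put $s_f^2=f^T\Gamma f$. Since $\delta\le1/4$, we have $\mathbb P(|f^Tx|\le2s_f)>0.7$. When $s_f>0$, we also have $\mathbb P(|f^Tx|\le s_f/10)\le0.33$. Hence, simultaneously for all $f$ in the row space,
$$\|P_Sf\|/10\le\operatorname{med}(f)\le3\|P_Sf\|.\tag{10}$$

Let $\mathbf e_i$ denote the coordinate vectors. For a set $J$ of $d$ coordinates, $i\notin J$ and $u\in\mathbb R^J$, put
$$f_{J,i}(u)=\mathbf e_i-\sum_{l\in J}u_l\mathbf e_l.$$
Let $J_*$ index a $d\times d$ minor of largest modulus in a basis matrix of $S$. By Cramer's rule, $S$ is described by equations $x_i=X_i^Tx_{J_*}$, $i\notin J_*$, with $\|X_i\|_\infty\le1$. The corresponding basis $[I;X]$ has singular values in $[1,n]$. Therefore
$$\|u-X_i\|/n\le\|P_Sf_{J_*,i}(u)\|\le\|u-X_i\|.\tag{11}$$

Set $h=(\varepsilon/\sqrt n)^{1/R}/(30n^2)$ and $b_j=(30n^2h)^j$. For every pair $(J,i)$, maintain a center $u$, initially $0$. In round $j=0,\dots,R-1$, do the following for all pairs.

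1. Consider the cube of half-width $b_j$ around the last $\ell$ coordinates of the center. Cover it by $\lceil1/h\rceil^\ell$ grid points, to within $hb_j$ in each coordinate.
2. For each grid point, pad it with zeros to get $u$. Repeatedly measure $f_{J,i}(u)$ together with the first $m-1$ coordinates in $J$. The row space then contains $f_{J,i}(u)$ for *every* choice of the first $m-1$ coordinates of $u$.
3. Among all these candidates $u$, take one with least median as the new center.

There are $O_{n,R}(\varepsilon^{-\ell/R})$ matrices in total. With $O_{n,R}(\log(1/\varepsilon))$ repetitions of each, (10) holds for all of them with probability at least $3/4$. Assume that it does.

Suppose the center for $(J_*,i)$ is within $b_j$ of $X_i$ in each coordinate, as it is for $j=0$. Then some candidate is within $\sqrt d\,hb_j$ of $X_i$. By (10) and (11), the new center has median at most $3\sqrt d\,hb_j$, and its distance from $X_i$ is at most $30n\sqrt d\,hb_j\le b_{j+1}$. By induction this holds in every round.

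After the last round, select the $J$ whose largest final median is least. Comparison with $J_*$ and (10) show that its $n-d$ vectors $f_{J,i}$ satisfy $\|P_Sf_{J,i}\|\le b_R$. The matrix formed by these vectors contains an identity block, so its least singular value is at least $1$. The orthogonal complement of their span therefore has error at most $\sqrt n\,b_R=\varepsilon$. ∎

## VI. DISCUSSION AND CONCLUSION

With outliers and at most $d$ measurements per vector, feedback can make the difference between polynomial and exponential sample complexity. Two adaptive measurements reach the inlier threshold $d/n$. Non-adaptive designs, designs with a bounded number of rounds, and finite dictionaries cannot attain a linear rate.

The exponent $d-m+1$ also explains why the gains observed in [1] were modest. At $m=d+1$ the grid in Section V-E disappears, and one round recovers $S$ exactly on $\mathcal C(\delta)$. Thus $m>d$ is precisely the range in which high accuracy requires no feedback on this class.

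Several questions remain. We have not optimized the powers of $n$ in the lower bounds or the noise amplification in Theorem 2, and we do not claim that the rate (3) is optimal. Algorithm 1 stores an $n\times n$ matrix, whereas GROUSE stores only $nd$ numbers. Finally, for arbitrary outliers, Theorem 1(b) returns a larger subspace that approximately contains $S$. This is unavoidable under Assumption 1 alone. For Gaussian inliers and a small constant fraction of arbitrary outliers, it remains open whether two measurements can recover $S$ itself from $\mathrm{poly}(n)\log(1/\varepsilon)$ vectors.
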